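# The strip algorithm for the unconstrained two-dimensional knapsack problem has approximation ratio between 2/3 and 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unconstrained two-dimensional knapsack problem with guillotine cuts, pieces of fixed orientation, and profits equal to areas. Fayard and Zissimopoulos gave an algorithm that returns the best pattern made of horizontal strips only or of vertical strips only, and established the approximation ratio 4/9. The harmonic argument known from bin packing raises this guarantee to 0.591. We prove that the same algorithm achieves 2/3, and that its polynomial version achieves 2/3 − ε. Instances with three types of pieces show that no ratio above 3/4 is possible. When both sides of every piece exceed a quarter of the corresponding sides of the plate, the ratio is exactly 3/4.

*Keywords:* Two-dimensional knapsack; Guillotine cuts; Two-stage patterns; Dual feasible functions; Approximation algorithms

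## 1. Introduction

A workshop that cuts rectangular goods from stock plates has to decide how each plate is divided. In the column generation method of Gilmore and Gomory [6], this decision is a two-dimensional knapsack problem. Dynamic programming solves its guillotine version in pseudo-polynomial time [7], but an optimal pattern may change the cutting direction many times. Patterns in which the plate is sawn into parallel strips, and the strips into pieces, are easier both to compute and to cut. It is therefore natural to ask how much of the optimum they retain.

Fayard and Zissimopoulos [4] studied this question for oriented pieces in unlimited supply, with profits equal to areas. Four one-dimensional knapsacks give the best strip pattern in both directions. Their Theorem 2 guarantees 4/9 of the optimum for the better of the two patterns, and a corollary gives 9/16 for squares.

The closest later work is Caprara's analysis of two-stage bin packing [2]. It rests on the harmonic weights of Lee and Lee [10] and the dual feasible functions of Fekete and Schepers [5]. That argument carries over to the present problem and gives the ratio 1/1.691… = 0.591… (see Section 4.1). We know of no better published guarantee for strip patterns.

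Approximation schemes are known in related settings, but they do not compare strip patterns with the guillotine optimum. Caprara, Lodi and Monaci [3] approximate the best two-stage pattern itself. Bansal et al. [1] allow non-guillotine packings. Khan et al. [8] give a pseudo-polynomial scheme for guillotine packings, whose number of stages grows with the input. They also show that, with limited supply and general profits, no fixed number of stages guarantees more than 1/2.

We prove that, in the setting of [4], the strip algorithm achieves the ratio **2/3** (Theorem 1). We also show that its ratio is at most **3/4** (Theorem 2), and that 3/4 is exact when all sides of the pieces exceed a quarter of those of the plate (Theorem 3). We do not determine the exact ratio for general instances.

The weighting technique is taken from [2,5,10]. The harmonic argument uses one direction and one type of piece per strip. Our gain comes from strips that mix several types, and from the restrictions that each direction imposes on the other. Both directions are needed, since one alone does not reach 2/3.

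Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the guarantee, and Section 5 treats the worst-case instances.

## 2. The unconstrained two-dimensional knapsack problem

We are given a plate $(L,H)$ and $m$ types of pieces $(l_i,h_i)$, with lengths $0<l_i\le L$ and heights $0<h_i\le H$. Each type may be used any number of times, and pieces may not be rotated. The profit of a piece is $\pi_i=l_ih_i$.

A *guillotine pattern* is obtained by repeatedly dividing a rectangle with an edge-to-edge cut parallel to one of its sides. We write $V^*$ for the largest profit of such a pattern.

A *horizontal strip* consists of pieces placed side by side, and its height is that of its highest piece. A *horizontal pattern* is a stack of horizontal strips that fits in the plate. Vertical strips and vertical patterns are defined by exchanging the axes. Patterns of either kind are *strip patterns*, and $V$ denotes their largest profit.

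## 3. The algorithm

The algorithm of [4], called there the *0-cut phase*, has three steps.

*Step 1.* For each distinct height $h$, solve an unbounded knapsack of capacity $L$ over the pieces of height at most $h$. This gives the best strip of that height.

*Step 2.* Solve an unbounded knapsack of capacity $H$ whose items are these strips.

*Step 3.* Do the same with the axes exchanged, and return the better pattern.

With exact knapsack solutions the output has profit $V$. For integer data, one dynamic program produces all the strips of Step 1, so four knapsacks and $O(m\max\{L,H\})$ operations suffice.

In the *polynomial version*, each knapsack is solved within a factor $1-\varepsilon/2$ by Lawler's scheme [9]. The output then has profit at least $(1-\varepsilon)V$.

## 4. Performance bounds

Rescaling the axes does not change $V/V^*$, so we take $L=H=1$. Every statement below has a counterpart with the axes exchanged. Put
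$$p_i=\lfloor 1/l_i\rfloor,\qquad q_i=\lfloor 1/h_i\rfloor .$$
We shall often use the inequalities $l_i>1/(p_i+1)$ and $p_il_i>1-l_i$. In particular, $p_il_i>1/2$ always, and $p_il_i>2/3$ when $l_i\le 1/2$.

We distinguish four kinds of pieces.

| | $l_i\le 1/2$ | $l_i>1/2$ |
|---|---|---|
| $h_i\le 1/2$ | *small* | *wide* |
| $h_i>1/2$ | *tall* | *big* |

### 4.1. Rows, columns and weights

Fix a guillotine pattern and a sequence of cuts producing it, and let $\Pi$ be its profit. Indices now refer to the individual pieces of this pattern. Ignoring cuts that only remove waste, we obtain a binary tree whose leaves are the pieces.

Two pieces are *abreast* if the cut that separates them is vertical, and *stacked* otherwise. A *row* is a set of pairwise abreast pieces, and a *column* is a set of pairwise stacked pieces. A row has total length at most 1, and a column has total height at most 1. The pieces higher than 1/2 form a row, and those longer than 1/2 form a column. Hence at most one piece is big.

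The first lemma is a guillotine form of the volume bound of Fekete and Schepers [5].

**Lemma 1.** *Let $\alpha_i,\beta_i\ge0$. If every row has $\alpha$-sum at most $X$ and every column has $\beta$-sum at most $Y$, then $\sum_i\alpha_i\beta_i\le XY$.*

**Proof.** We use induction on the tree, the case of one piece being clear. Suppose the first cut is vertical. Let $X_1,X_2$ be the largest row sums on its two sides. The union of a row from each side is a row, so $X_1+X_2\le X$. The sum is therefore at most $X_1Y+X_2Y\le XY$. A horizontal cut is symmetric. □

Replacing each member $i$ of a column by a strip of $p_i$ copies gives a horizontal pattern. Thus $\beta_i=p_i\pi_i$ has column sums at most $V$, and Lemma 1 gives
$$\Pi\le V\cdot\max_{\text{rows}}\sum_i \frac1{p_i}. \tag{1}$$
The maximum is at most $1.691\ldots$ [10], which is the harmonic bound mentioned in the introduction.

Since $V^*\le1$, the ratio 2/3 needs a proof only when $V<2/3$. In that case we multiply all profits by $2/(3V)$. **Until the end of the proof of Theorem 1, we therefore assume that**
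$$\pi_i\ge l_ih_i\ \text{ for all } i,\qquad\text{and every strip pattern has profit at most } \tfrac23. \tag{2}$$
We have to show that $\Pi\le1$.

Let $R(y)$ be the best profit of a horizontal pattern in a $1\times y$ plate. Let $C(x)$ be the best profit of a vertical pattern in an $x\times1$ plate. Define
$$F_i=\begin{cases}p_i\pi_i,&h_i\le\frac12,\\ \frac23-R(1-h_i),&h_i>\frac12,\end{cases}
\qquad
G_i=\begin{cases}q_i\pi_i,&l_i\le\frac12,\\ \frac23-C(1-l_i),&l_i>\frac12.\end{cases}$$
A column has at most one member higher than 1/2. Replacing its other members by strips of copies, and arguing likewise for rows, we get
$$\sum_{\text{column}}F_i\le\tfrac23,\qquad \sum_{\text{row}}G_i\le\tfrac23. \tag{3}$$
By (2), $R(y)+R(1-y)\le 2/3$, and $R(y)\le1/3$ for $y\le1/2$. Hence
$$F_i\ge\max\{\tfrac13,R(h_i)\}\ \text{ if } h_i>\tfrac12,\qquad G_i\ge\max\{\tfrac13,C(l_i)\}\ \text{ if } l_i>\tfrac12. \tag{4}$$

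### 4.2. Excluding thin pieces

**Lemma 2.** *If $\Pi>1$, then both sides of every piece exceed $1/12$.*

**Proof.** By (1) and (2), some row has $\sum 1/p_i>3/2$. As $1/p_i<\frac32l_i$ for $l_i\le1/2$, this row contains a piece longer than 1/2. Its other members form a set $Z$ with
$$z:=\sum_{i\in Z}l_i<\tfrac12,\qquad \sum_{i\in Z}\frac1{p_i}>\tfrac12. \tag{5}$$
So $Z$ has at least two members, and its narrowest member $N$ has $l_N<1/4$.

Suppose that some piece $S$ has $h_S\le1/12$. Put
$$x=1-p_Sl_S<\tfrac12,\qquad K=\tfrac23-\tfrac{12}{13}(1-x)=\frac{36x-10}{39}<\frac8{39},\qquad u_i=q_ih_i>\tfrac12 .$$
We combine $S$ with the members of $Z$ in each direction.

*Vertical patterns.* The $p_S$ vertical strips of copies of $S$ have total length $1-x$ and profit above $\frac{12}{13}(1-x)$. Hence $C(x)<K$. For any multiset of members of $Z$, it follows that
$$\sum l_i\le x\quad\Longrightarrow\quad \sum l_iu_i<K\ \text{ and }\ \sum l_i<2K. \tag{6}$$
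Since $K>0$, we have $x>5/18>l_N$. Copies of $N$ then fill more than half of $x$. So $x/2<2K$, that is, $x>8/21$.

*Horizontal patterns.* Strips of copies of $S$ fill any unused height up to a remainder below 1/12. Therefore
$$R(y)+(1-x)\left(\tfrac{11}{12}-y\right)\le\tfrac23\qquad(0\le y\le1). \tag{7}$$
For $i\in Z$, take $y=u_i$ and use $R(u_i)\ge p_il_iu_i$. The resulting left side increases with $u_i$, because $p_il_i>2/3>1-x$. This gives
$$p_il_i<\tfrac12+\tfrac56x,\qquad\text{and}\qquad p_il_i\le\tfrac58+\tfrac38x\ \text{ if }u_i\ge\tfrac23. \tag{8}$$

Finally, suppose all members of $Z$ are tall, and let the highest one, $j$, have height $1/2+\theta$. Two copies of $Z$ form a strip of profit at least $z+2l_j\theta$. Then (7) yields
$$z-\tfrac14-\tfrac5{12}x\le\theta\,(1-x-2l_j). \tag{9}$$
In each of the next two cases, we show that all members of $Z$ are tall and that (9) fails.

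*Case 1: $x<3/7$.* Here $K<1/7$. By (8), $p_il_i<6/7$, so $p_i\le5$ on $Z$. If $p_i=5$, then $1/3<2l_i<12/35<x$, contrary to (6). Hence all lengths in $Z$ exceed 1/5. By (5), $Z=\{N,i\}$ with $p_N=4$ and $p_i=3$.

Since $2l_N>2/5>2K$, (6) forces $2l_N>x$. Thus $z>1/4+x/2$. Applying (6) to $i$ alone gives $u_i/4<K$. This implies $u_i<4/7$, and also $K>1/8$, whence $x>2/5$. Moreover $p_Nl_N>4/5>\frac58+\frac38x$, so $u_N<2/3$ by (8).

Both members are therefore tall, with $\theta<1/6$ and $2l_j>x$. Now (9) gives $x/12<(1-2x)/6$, that is, $x<2/5$. This is a contradiction.

*Case 2: $x\ge3/7$.* Now (8) gives $p_il_i<2x$ on $Z$. If $p_i\ge4$, then $\lfloor p_i/2\rfloor$ copies of $i$ have total length less than $x$ and greater than
$$\frac{\lfloor p_i/2\rfloor}{p_i+1}\ge\frac13 .$$
By (6), the fraction on the left is below $2K<16/39$, so $p_i\le9$. All lengths in $Z$ thus exceed 1/10, and by (5) they are below 2/5. Taking $i=N$ also gives $K>1/6$, so we can write
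$$x=\tfrac{11}{24}+\delta,\qquad K=\tfrac16+\tfrac{12}{13}\delta,\qquad 0<\delta<\tfrac1{24}.$$

Suppose $i\in Z$ is not tall, so that $u_i>2/3$. If $p_i\ne3$, some number of copies of $i$ has total length in $(1/3,x]$. Then (6) gives $2/9<K$, which is false. If $p_i=3$, then $l_i<13/48$ by (8). Two copies of $N$ fit in $x$, so $l_N<K$. Since $x-K>7/24$, we get $l_i+l_N<x$. Then (6) gives $\frac14\cdot\frac23+\frac1{10}\cdot\frac12<K$, which is also false. So all members of $Z$ are tall.

Next we show that $z>x$. Otherwise $z<16/39$ by (6). If $|Z|=2$, then by (5) either one member has $p_i=2$, or one has $p_i=3$ and the other has $p_i\le5$. In both cases $z>5/12>16/39$. If $|Z|\ge3$, each length is below $16/39-1/5<1/4$, so $4\le p_i\le9$. In this range
$$\frac1{p_i}\le\frac{25}{18(p_i+1)}-\frac1{36},$$
as this inequality is equivalent to $(p_i-4)(p_i-9)\le0$. Summing gives $\sum_Z1/p_i\le\frac{25}{18}z-\frac1{12}<\frac12$, contrary to (5).

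Since $z>x$, the left side of (9) exceeds $\frac5{288}+\frac7{12}\delta$. This is larger than both $\delta$ and $1/72$. We bound the right side by means of (6).

- If $p_j\ge4$, then $u_j<3K$, so $\theta<\frac{36}{13}\delta$. Also $1-x-2l_j<\frac{13}{24}-\frac15<\frac{13}{36}$. The right side is below $\delta$.
- If $p_j\le3$, then $1/4<l_j<x$, so $u_j<4K$ and $\theta<1/3$. Also $1-x-2l_j<1/24$. The right side is below $1/72$.

So (9) fails in this case too. All heights therefore exceed 1/12, and by symmetry so do all lengths. □

The absence of thin pieces improves the harmonic estimates.

**Lemma 3.** *Consider pieces with heights in $(1/12,1/2]$ and total height $y$, and let $w=\sum1/q_i$.*

(i) *If $y\le1/3$, then $w\le2/5$.*

(ii) *If $y<1/2$, then $w\le\min\{\frac23,\frac19+\frac76y\}$.*

(iii) *If $y\le1$, then $w\le7/5$.*

**Proof.** Note that $1/q_i\le\frac{k+1}kh_i$ whenever $h_i\le1/k$ for an integer $k$.

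(i) A piece higher than 1/4 must be alone, and then $w=1/3$. A piece with height in $(1/5,1/4]$ leaves room for at most one other, which has $q_i\ge7$. Then $w\le\frac14+\frac17<\frac25$. Otherwise $w\le\frac65y\le\frac25$.

(ii) A piece higher than 1/3 leaves room for at most one other, which has $q_i\ge6$. Then $w\le\frac12+\min\{\frac16,\frac76(y-\frac13)\}$, which is the stated bound. Otherwise $w\le\frac43y$, which is smaller.

(iii) If two pieces are higher than 1/3, then $w\le1+\frac25$ by (i). If exactly one is, then $w\le\frac12+\frac43\cdot\frac23<\frac75$. Otherwise $w\le\frac43$. □

### 4.3. Pieces higher than half the plate

For a piece with $h_i>1/2$, let $y_i$ be the largest total height of the other members of a column containing it. Thus $y_i\le1-h_i<1/2$. We call the piece *critical* if $y_i>1/3$.

**Lemma 4.** *Suppose all heights exceed $1/12$. Each of the following conditions implies $\Pi\le1$.*

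(i) *The critical pieces have total length at most $1/2$.*

(ii) *There is a big piece $B$ with $G_B\ge\pi_B+1/12$.*

**Proof.** Put $\varphi_i=\min\{\frac4{15},\frac76y_i-\frac{13}{45}\}$ for critical pieces, and $\varphi_i=0$ for the others. By Lemma 3, the weights $\beta_i=1/q_i-\varphi_i$ have column sums at most 7/5. The weights $\alpha_i=q_i\pi_i$ have row sums at most 2/3. Lemma 1 gives
$$\Pi\le\tfrac{14}{15}+\sum_i\pi_i\varphi_i. \tag{10}$$

List the critical pieces by nonincreasing $y_i$. Let $P_i$ be the total profit up to and including piece $i$. These pieces fit in one strip of height $1-y_i$. Replacing the pieces that define $y_i$ by strips of copies shows that $R(y_i)\ge y_i/2>1/6$.

(i) The strip can hold each of its pieces twice, so $2P_i+\frac16\le\frac23$. The critical pieces thus have total profit at most 1/4. By (10), $\Pi\le\frac{14}{15}+\frac4{15}\cdot\frac14=1$.

(ii) We have $P_i+y_i/2\le2/3$. Hence $P_i<1/2$ and $\varphi_i\le\min\{\frac4{15},\frac{19}{15}-\frac73P_i\}$. This bound is nonincreasing in $P_i$, so
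$$\sum_i\pi_i\varphi_i\le\int_0^{1/2}\min\left\{\tfrac4{15},\tfrac{19}{15}-\tfrac73s\right\}ds=\tfrac2{15}-\tfrac1{168}.$$
By (3), we may raise $\alpha_B$ from $\pi_B$ to $G_B$ and keep all row sums at most 2/3. Since $\beta_B\ge11/15$, this lowers the bound (10) by at least $11/180$. Therefore
$$\Pi\le\tfrac{16}{15}-\tfrac1{168}-\tfrac{11}{180}=1-\tfrac1{2520}.\qquad\square$$

**Lemma 5.** *If no piece is big, then the tall pieces have total length at most $1/2$, or the wide pieces have total height at most $1/2$.*

**Proof.** We may assume that both kinds occur. Take a minimal subtree containing both kinds, and suppose its first cut is vertical. One side contains a wide piece $c$ and no tall piece. So $c$ is abreast of every tall piece in the subtree.

A tall piece outside the subtree is abreast of the tall pieces inside it. The same cut separates it from the whole subtree, so it is also abreast of $c$. Hence $c$ and all the tall pieces form a row, and the tall pieces have total length below 1/2. A horizontal first cut gives the other alternative. □

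### 4.4. The approximation ratio

**Theorem 1.** *For every instance with unlimited supply, fixed orientation and profits equal to areas, the best strip pattern and the best guillotine pattern satisfy*
$$V\ge\tfrac23V^* .$$

**Proof.** Assume (2), and suppose that $\Pi>1$. By Lemma 2, Lemma 4 applies in both directions. By Lemmas 4(i) and 5, the pattern has a big piece $B$. Put $b=\pi_B>1/4$.

The tall pieces form a row with $B$, so their total length is below 1/2. Lemma 4(i) then shows that $B$ is critical, whence $h_B<2/3$. By symmetry $l_B<2/3$. Lemma 4(ii) and its counterpart give
$$F_B<b+\tfrac1{12},\qquad G_B<b+\tfrac1{12}. \tag{11}$$
By Lemma 1 and (3),
$$\sum_iF_iG_i\le\tfrac49. \tag{12}$$
We estimate the terms of this sum for each kind of piece.

*Tall and wide pieces.* Every tall piece is higher than $B$. Otherwise, its copies would fill more than half of the length $1-l_B>1/3$ beside $B$, within a strip of height $h_B$. They would add a profit above 1/12, contrary to (4) and (11).

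List the tall pieces by nondecreasing height, and let $T_i$ be their total profit up to and including piece $i$. These pieces and $B$ form a strip of height $h_i$, so $F_i\ge b+T_i$ by (4). Also $F_i\ge p_i\pi_i\ge\pi_i/l_i-\pi_i>\frac12-\pi_i$. Averaging these two bounds with weights 2/3 and 1/3 gives
$$F_i\ge\tfrac16+\tfrac23b+\tfrac23\left(T_i-\tfrac12\pi_i\right).$$
The number $T_i-\pi_i/2$ is the midpoint of $[T_i-\pi_i,T_i]$, and these intervals partition an interval $[0,T]$. Write $s_+=\max\{s,0\}$. For every real $\mu$ we obtain
$$\sum_{i\text{ tall}}\pi_i(\mu-F_i)\le\int_0^T\left(\mu-\tfrac16-\tfrac23b-\tfrac23s\right)ds\le\tfrac34\left(\mu-\tfrac16-\tfrac23b\right)_+^2. \tag{13}$$
The same bound holds for $\sum_{i\text{ wide}}\pi_i(\mu-G_i)$.

*Small pieces.* The tall pieces fit in one strip either twice, or once together with $B$. So their profit is at most $\min\{\frac13,\frac23-b\}$, and the same holds for the wide pieces. Without small pieces we would have $\Pi\le b+\frac13+(\frac23-b)=1$. Hence small pieces exist. Let $d$ be the largest profit of a small piece, and put
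$$\mu=\tfrac23-2d .$$

Every small piece satisfies
$$(p_iq_i+2)\pi_i\ge\frac{p_iq_i+2}{(p_i+1)(q_i+1)}\ge\frac23,$$
the last inequality being equivalent to $(p_i-2)(q_i-2)\ge0$. Consequently
$$F_iG_i=p_iq_i\pi_i^2\ge\mu\pi_i\qquad(i\text{ small}). \tag{14}$$
Since $p_iq_i\pi_i\le\frac23<(\frac56)^2$, one side of a small piece exceeds 1/5. The other exceeds 1/12, so $d>1/60$.

*The big piece.* A small piece of profit $d$ is either abreast of $B$ or stacked with it. By (4), $F_B\ge b+d$ in the first case and $G_B\ge b+d$ in the second. Thus (11) gives $d<1/12$, so $1/2<\mu<2/3$. By (4) we also have
$$F_BG_B\ge\max\{b,\tfrac13\}\cdot\max\{b+d,\tfrac13\}. \tag{15}$$

*Combining the estimates.* Tall pieces have $G_i=\pi_i$, and wide pieces have $F_i=\pi_i$. So (12)–(15) yield $\mu(\Pi-1)\le\Phi(b)$, where
$$\Phi(b)=\tfrac49-\mu(1-b)-\max\{b,\tfrac13\}\max\{b+d,\tfrac13\}+\tfrac32\left(\mu-\tfrac16-\tfrac23b\right)_+^2 .$$
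For fixed $d$, the function $\Phi$ is continuous, and
$$\begin{aligned}
\Phi'(b)&=\tfrac13+\tfrac43b-\mu>0 &&\text{for } \tfrac14<b<\tfrac13-d,\\
\Phi'(b)&=\tfrac43b-\mu<0 &&\text{for } \tfrac13-d<b<\tfrac13,\\
\Phi'(b)&\le\mu-2b-d<0 &&\text{for } b>\tfrac13 .
\end{aligned}$$
Therefore
$$\Phi(b)\le\Phi\left(\tfrac13-d\right)=\tfrac1{216}-\tfrac49d+\tfrac{14}3d^2=\tfrac{14}3\left(d-\tfrac1{84}\right)\left(d-\tfrac1{12}\right)<0,$$
because $1/60<d<1/12$. This contradicts $\Pi>1$. □

**Corollary 1.** *Under the assumptions of Theorem 1, the algorithm of Section 3 returns at least $\frac23V^*$ when its knapsacks are solved exactly. So does the Best Strips Cutting algorithm of [4]. The polynomial version returns at least $(\frac23-\varepsilon)V^*$, in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** The two versions in Section 3 return $V$ and at least $(1-\varepsilon)V$, respectively. The Best Strips Cutting algorithm includes the output of the 0-cut phase among its candidates. □

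## 5. Worst-case instances

We now drop assumption (2) and return to profits equal to areas.

**Theorem 2.** *There are instances with three types of pieces, all satisfying $l_i>L/4$ and $h_i>H/4$, for which $V/V^*\le\frac34+o(1)$ as the plate size grows.*

**Proof.** For an integer $n\ge9$, take $L=H=3n$ and the pieces
$$Q_1=(n-2,\,2n),\qquad Q_2=(2n+2,\,n+1),\qquad Q_3=(n+1,\,2n-1).$$
Each has area $2n^2+O(n)$. A vertical cut at $n-2$ leaves room for $Q_1$ on one side. The other side holds $Q_2$ above two copies of $Q_3$. Hence $V^*\ge8n^2-O(n)$. It suffices to show that a strip pattern has at most three pieces.

A horizontal strip holds at most three pieces. If it contains $Q_1$, there is no room for another strip. Without $Q_1$, a strip holds either one $Q_2$ or at most two copies of $Q_3$. At most two strips fit, and at most one of them contains $Q_3$.

A vertical pattern without $Q_2$ has at most three strips, with one piece each. A vertical strip containing $Q_2$ holds at most two pieces, and it leaves room only for one $Q_1$. □

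On this class of instances the bound is exact.

**Theorem 3.** *If every piece has $l_i>L/4$ and $h_i>H/4$, then $V\ge\frac34V^*$. This holds for arbitrary nonnegative profits.*

**Proof.** Take $L=H=1$ and an optimal guillotine pattern. We may assume that it has at least two pieces and that its first cut is vertical.

If every row has $\sum1/p_i\le4/3$, we are done by (1), which holds for all nonnegative profits. Since all lengths exceed 1/4, a row with a larger sum consists of one piece longer than 1/2 and one piece longer than 1/3. No third piece can be added to this row, so its two members lie on opposite sides of the first cut. One side thus has length below 1/2, and the other has length below 2/3.

On the first side no two pieces are abreast, so its pieces form one vertical strip. On the second side every row has at most two members. This side is therefore a stack of blocks, each being a single piece or two columns separated by a vertical cut.

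From each block of the second kind, remove the narrower column, whose pieces have lengths below 1/3. The removed pieces fit together in one vertical strip of length 1/3. This strip can be repeated three times, so their profit is at most $V/3$. The remaining pieces form two vertical strips, of total profit at most $V$. Hence $V^*\le\frac43V$. □

**Remark.** Theorem 1 fails if only one direction is allowed. In the unit plate, take the pieces
$$\left(\tfrac{11}{20}-2\delta,\ \tfrac13\right),\qquad\left(\tfrac14+\delta,\ \tfrac{11}{30}\right),\qquad\left(\tfrac15+\delta,\ \tfrac{11}{16}\right),$$
and let $\delta$ decrease to 0. The best horizontal strips of the three heights have limiting profits $\frac{11}{60}$, $\frac{11}{40}$ and $\frac{11}{20}$. The highest strip must be used alone, and three strips fit only if all have the lowest height. So the best horizontal pattern has limiting profit $\frac{11}{20}$.

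Three vertical strips holding three, two and one copies of the respective pieces have limiting profit $\frac{11}{20}\left(1+\frac13+\frac14\right)$. Horizontal patterns alone therefore guarantee at most $12/19<2/3$.

## 6. Conclusions

For oriented pieces in unlimited supply, with profits equal to areas, the strip algorithm of Fayard and Zissimopoulos always obtains at least two thirds of the guillotine optimum. This improves their bound 4/9 and the harmonic bound 0.591 without changing the algorithm. The worst-case ratio is at most 3/4, and it equals 3/4 when all sides of the pieces exceed a quarter of those of the plate.

We leave open whether 3/4 holds for all instances, and whether 2/3 holds against non-guillotine packings.

## References

[1] Bansal, N., Caprara, A., Jansen, K., Prädel, L., and Sviridenko, M., "A structural lemma in 2-dimensional packing, and its implications on approximability", in: *Proceedings of ISAAC 2009*, 77–86.

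[2] Caprara, A., "Packing d-dimensional bins in d stages", *Mathematics of Operations Research* 33 (2008) 203–215.

[3] Caprara, A., Lodi, A., and Monaci, M., "An approximation scheme for the two-stage, two-dimensional knapsack problem", *Discrete Optimization* 7 (2010) 114–124.

[4] Fayard, D., and Zissimopoulos, V., "An approximation algorithm for solving unconstrained two-dimensional knapsack problems", *European Journal of Operational Research* 84 (1995) 618–632.

[5] Fekete, S.P., and Schepers, J., "A general framework for bounds for higher-dimensional orthogonal packing problems", *Mathematical Methods of Operations Research* 60 (2004) 311–329.

[6] Gilmore, P.C., and Gomory, R.E., "Multistage cutting stock problems of two and more dimensions", *Operations Research* 13 (1965) 94–120.

[7] Gilmore, P.C., and Gomory, R.E., "The theory and computation of knapsack functions", *Operations Research* 14 (1966) 1045–1074.

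[8] Khan, A., Maiti, A., Sharma, A., and Wiese, A., "On guillotine separable packings for the two-dimensional geometric knapsack problem", in: *Proceedings of SoCG 2021*; arXiv:2103.09735.

[9] Lawler, E.L., "Fast approximation algorithms for knapsack problems", *Mathematics of Operations Research* 4 (1979) 339–356.

[10] Lee, C.C., and Lee, D.T., "A simple on-line bin-packing algorithm", *Journal of the ACM* 32 (1985) 562–572.
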